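\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Lcal}{\mathcal L}
\newcommand{\Ucal}{\mathcal U}
\newcommand{\Ball}{\mathbb B}
\newcommand{\btheta}{\bar\theta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\relu}{relu}
\DeclareMathOperator{\Col}{Col}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\allowdisplaybreaks

\title{\bf Memorization Capacity Implies Trainability\\ for Smooth Deep Networks}
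\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantitative convergence guarantees for networks of realistic size are usually proved for one architecture and one input distribution at a time. In this paper, we show that the existence of weights that fit random labels is enough, at a nearly logarithmic cost in size. Consider any dataset and any network of constant depth and size $N$ that is built from linear maps, standard smooth activations, products and normalizations, with arbitrary wiring and arbitrary weight sharing within layers. Suppose that 95\% of the sign labelings can be fitted by bounded weights with polylogarithmic pre-activations. We prove that gradient descent on a scaled combination of $O(\log N\log\log N)$ randomly perturbed copies of the network fits \emph{every} bounded labeling in quasi-polynomial time. With a fixed preconditioner, logarithmically many steps suffice. The copies can be centered at zero or at the output of any earlier phase of representation learning that obeys the same bounds. For polynomial models of bounded degree on $n$ samples, $O(n^{\gamma}+\log N)$ copies give polynomial time for each fixed $\gamma>0$. The main tool is a new inequality that bounds the capacity of the entire model class by the numerical rank of its Jacobian at a single random point. We also show that the number of copies is optimal for our conditioning guarantee up to doubly logarithmic factors, that quasi-polynomial conditioning is unavoidable, and that an extension to ReLU would solve 3-SAT in quasi-polynomial time.
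\end{abstract}

\section{Introduction}

\citet{zhang2017} summarized their experiments in one sentence:
\begin{quote}
Deep neural networks easily fit random labels.
\end{quote}
The sentence makes two claims. One concerns capacity: weights that fit the labels exist. The other concerns optimization: a gradient method finds them. We ask whether the first claim forces the second.

We are given inputs $X=(x_1,\dots,x_n)$, targets $y\in\RR^n$, and a model $f(x,\theta)$ with $\theta\in\RR^d$. We write
\begin{equation}
f_X(\theta)=(f(x_i,\theta))_{i=1}^n\in\RR^n,\qquad
J(\theta)=\frac{\partial f_X(\theta)}{\partial\theta}\in\RR^{n\times d},
\end{equation}
and use the squared loss. Vector outputs are included by counting each output coordinate as a sample. The matrix $JJ^\top$ is the empirical neural tangent kernel \citep{jacot2018}.

\citet{kzd2022} asked what condition makes deep learning tractable at practical sizes. They identified the \emph{data-architecture alignment condition} $y\in\Col(J(\theta))$. Building on \citet{ks2021}, they also gave an exploration-exploitation wrapper that enforces it. The wrapper runs any algorithm, adds Gaussian noise, and then trains one hidden layer with frozen gates. Its guarantee rests on a \emph{safe-exploration condition}, under which a certain matrix has rank $n$ at one parameter and hence, by analyticity, at almost all parameters. This passage from one good parameter to a typical one is the starting point of our paper. It does not yet give tractability, because the resulting rates involve the norm of a solution of the linearized problem, on which a rank condition puts no bound.

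Existing quantitative results rely on the specific form of the model. Many require a layer of width at least of order $n$ \citep{du2019,allenzhu2019,kh2019,tsipory2026}. Nearly minimal parameter counts are known for particular fully-connected networks with random or perturbed inputs \citep{ge2019,mz2022,bombari2022}. Generic-rank results \citep{mt2023,madden2024} prove that interpolating weights exist, without a convergence time. The work closest in generality is that of \citet{robin2024}, who prove convergence of gradient flow for sufficiently large random sparse lifts of a computation graph. To our knowledge, no previous result compares the size needed for efficient training with the size needed for representation, for a general architecture on a general dataset. Our contributions are as follows.

\begin{enumerate}
\item In Section~\ref{sec:align}, we prove that capacity forces quantitative alignment. If a smooth network of constant depth can fit random labels, then its Jacobian at a random perturbation of \emph{any} admissible point has $\Omega(n/\log\log N)$ singular values above $e^{-\polylog N}$. With $O(\log N\log\log N)$ independent perturbations, all $n$ singular values are of this size. We assume nothing about the distribution of the inputs, the widths, or the Jacobian at any point.
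\item In Section~\ref{sec:app}, we derive a wrapper under which gradient descent, on all parameters and with the original activations, reaches zero loss at an explicit linear rate. As a consequence, the number of copies of an architecture that gradient descent needs in order to memorize a dataset is within a polylogarithmic factor of the number needed for admissible memorizing weights to exist.
\item In Subsection~\ref{sec:examples}, we give matching limitations. In particular, for polynomial models of bounded degree, the worst-case least singular value with $K$ copies is $N^{-\Theta(\log n/\log K)}$ over a wide range of $K$.
\end{enumerate}

\section{Understanding Alignment via Regular Structure and Memorization Capacity}\label{sec:align}

We give an overview in Subsection~\ref{sec:overview}, examples in Subsection~\ref{sec:examples}, implications in Subsection~\ref{sec:implications}, and the precise bounds in Subsection~\ref{sec:formal}.

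\subsection{Overview}\label{sec:overview}

\subsubsection{Regular Model Structure}

Fix $\kappa\in(0,1/2]$, and let
\[
S=\{t\in\CC:\ |\im t|<\kappa(1+|\re t|)\}.
\]
Throughout, $C$ and the constants in $O(\cdot)$ depend only on $\kappa$, unless other quantities are declared to be fixed. The value of $C$ may change between occurrences. We write $\|\cdot\|$ for Euclidean and operator norms. The \emph{size} $N$ is an upper bound on $n$, $d$ and the other quantities specified below. We take it larger than a sufficiently large constant.

\begin{definition}\label{def:layer}
A map $\Phi:\RR^m\to\RR^{m'}$ is \emph{regular} if it extends holomorphically to $S^m$ with $\|\Phi(z)\|_\infty\le(2+\|z\|_\infty)^{1/\kappa}$.
\end{definition}

For a small enough constant $\kappa$, the coordinates of $\Phi$ may be sigmoid, tanh, softplus, SiLU or GELU units, fixed polynomials, normalizations $z_j/(1+|G|^{-1}\sum_{i\in G}z_i^2)^{1/2}$ over any group $G$, or products of two of these. This is checked in Appendix~\ref{app:complex}.

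\begin{definition}\label{def:net}
A \emph{regular network} of depth $H\le N$ has parameters $\theta=(\theta_1,\dots,\theta_H)$ and is given by $h_0=(1,x_1,\dots,x_n)$ and
\begin{equation}
z_l=A_l(\theta_l)\,(h_0,\dots,h_{l-1}),\qquad h_l=\Phi_l(z_l)\ \ (l<H),\qquad f_X(\theta)=z_H.
\end{equation}
Each $\Phi_l$ is regular, and each entry of the matrix $A_l(\theta_l)$ is a linear form in $\theta_l$. The total number of coordinates, and the magnitudes of the input coordinates and of the coefficients of the linear forms, are at most $N$. Given $2\le R\le N$, the \emph{admissible set} is
\[
\Theta=\{\theta\in\RR^d:\ \|\theta\|_\infty\le N,\ \ \|z_l(\theta)\|_\infty\le R\text{ for all }l<H\}.
\]
\end{definition}

The vector $z_l$ lists the pre-activations for all samples. The definition therefore covers dense and convolutional layers, biases, multiplicative gates, layer normalization and full-batch normalization. Fixed linear operations, such as skip connections and average pooling, are included by multiplying them by a trainable scalar gain. This adds at most one parameter per layer, and gains equal to one recover the original network. Note that $0\in\Theta$.

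We obtain stronger bounds for a second class.

\begin{definition}
A \emph{polynomial model} of degree $D$, where $1\le D\le N$, is a polynomial map $f_X:\RR^d\to\RR^n$ of degree at most $D$ with coefficients of magnitude at most $N^D$. Its admissible set is $\Theta=[-N,N]^d$.
\end{definition}

\subsubsection{Capacity Condition}

The only relation that we assume between the data and the architecture is the following.

\begin{assumption}\label{as:cap}
\emph{(Capacity Condition)} The model is a regular network or a polynomial model, and at least one of the following holds.
\begin{enumerate}
\item[(a)] \emph{(Shattering)} For every $y\in\{\pm1\}^n$, there is $\theta\in\Theta$ with $1\le y_if_X(\theta)_i\le b$ for all $i$.
\item[(b)] \emph{(Random labels)} For at least $95\%$ of the vectors $y\in\{\pm1\}^n$, there is $\theta\in\Theta$ with $\|f_X(\theta)-y\|\le1/4$.
\end{enumerate}
Here $1\le b\le N$, and $b\le R$ for networks. In case (b) we set $b=1$.
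\end{assumption}

The condition concerns finitely many values of $f_X$. The fitting parameters may be unrelated to each other and far from the initialization, and no algorithm needs to know them. The condition does not even force $d\ge n$.

\subsubsection{Global Convergence}

\begin{theorem}\label{thm:informal}
\emph{(Informal Version)} Let Assumption~\ref{as:cap} hold with $b$ fixed, and let $\btheta\in\Theta$ be arbitrary. With high probability, the following statements hold for a scaled combination of copies of the model, initialized at Gaussian perturbations of $\btheta$.
\begin{enumerate}
\item[(i)] For a regular network of fixed depth with $R=\polylog N$, gradient descent with $O(\log N\log\log N)$ copies reaches loss $\delta$ on every bounded target in $e^{\polylog N}\log(1/\delta)$ steps.
\item[(ii)] For a polynomial model of fixed degree and a fixed $\gamma\in(0,1]$, gradient descent with $O(n^\gamma+\log N)$ copies does so in $N^{O(1/\gamma)}\log(1/\delta)$ steps.
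\item[(iii)] In both cases, $O(\log(N/\delta))$ steps suffice with a fixed preconditioner.
\end{enumerate}
\end{theorem}

The formal version consists of Theorems~\ref{thm:rank}--\ref{thm:gd}. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Illustrative Examples and Lower Bounds}\label{sec:examples}

The first example is a linear convolution with a trainable filter. It is aligned with every target at almost every parameter, and yet it is badly conditioned unless enough copies are used. We write $\sigma_n(\cdot)$ for the $n$-th largest singular value.

\begin{proposition}\label{prop:lower}
Let $K,L\ge1$ be integers, $n\ge6K^2\binom{4K+L}{L}$, and $N\ge n^3$. There is a model that is both a regular network with $H=R=2$ and a polynomial model of degree $3$, with the following properties. It fits every sign vector exactly with admissible parameters, and $J(\theta)$ has rank $n$ almost everywhere. However, there is $\btheta\in\Theta$ such that, for any $0<\varepsilon\le1/4$ and independent standard Gaussian vectors $\xi_k$, with probability at least $1/2$,
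\[
\sigma_n\big([J(\btheta+\varepsilon\xi_1),\dots,J(\btheta+\varepsilon\xi_K)]\big)\le2\sqrt K\,(2/N)^L.
\]
\end{proposition}

Take $N=n^3$. Since $\binom{4K+L}{L}\le(L+1)^{4K}$, we can make $L$ larger than every power of $\log n$ when $K=o(\log n/\log\log n)$. Thus the number of copies in Theorem~\ref{thm:informal}(i) is within a factor $O((\log\log N)^2)$ of what quasi-polynomial conditioning requires. Since also $\binom{4K+L}{L}\le(4K+1)^L$, we can take
\begin{equation}\label{eq:L}
L=\left\lfloor\frac{\log n}{\log(4K+1)}\right\rfloor-2
\end{equation}
whenever this is positive. Thus a polynomial bound on the conditioning requires $n^{\Omega(1)}$ copies.

Some dependence on $R$ is also necessary. The one-sample model $\theta_2/(1+e^{-\theta_1})$ has a Jacobian of order $e^{-R}$ near $(-R,1)$. For ReLU, the obstruction is computational and applies to every algorithm.

\begin{proposition}\label{prop:relu}
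Allow ReLU units and products of two ReLU units in Definition~\ref{def:net}. Suppose that a randomized quasi-polynomial-time algorithm, given any such network of depth $4$ that satisfies the shattering condition with $R=2$ and $b=1$, finds a linear combination of copies with rational parameters that classifies a given labeling correctly. Then 3-SAT has a randomized quasi-polynomial-time algorithm.
\end{proposition}

\subsection{Implications}\label{sec:implications}

A well-conditioned tangent kernel is known to imply memorization \citep{mz2022,bombari2022}. Indeed, if $J(\theta)$ has rank $n$, then the difference of two copies $\alpha[f_X(\theta+J(\theta)^\dagger y/\alpha)-f_X(\theta)]$ tends to $y$ as $\alpha\to\infty$, at a rate controlled by $\sigma_n(J(\theta))$. Our results give a converse. Any construction of admissible memorizing weights now yields a convergence theorem, without a random matrix calculation for the architecture in question. In the specific settings of those two papers, their polynomial bounds remain stronger than ours.

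The results also restrict how far representation learning can degrade the gradient representation $J(\theta)$. The center $\btheta$ can be a poor local minimum, a point with collapsed features, or zero. In each case, inverse-polynomial noise restores a numerical rank close to the capacity of the whole class. Under the capacity condition, every admissible outcome of exploration is therefore safe in a quantitative sense.

\subsection{Details and Formalization of Theorem~\ref{thm:informal}}\label{sec:formal}

\subsubsection{Preliminaries}

The statements use a noise level $\varepsilon$, an exponent $\Lambda$, and an overhead $\omega\ge1$. They are specified in Appendix~\ref{app:proofs}. They depend only on $\kappa,N,b$ and on $(R,H)$ or $D$, and they have the following orders.

\begin{center}
\begin{tabular}{lccc}
\toprule
 & $1/\varepsilon$ & $\Lambda$ & $\omega$\\
\midrule
Regular network & $N^{O(H)}$ & $(RH\log N)^{O(H)}$ & $O(b^2H\log(RH\log N))$\\
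Polynomial model & $8N^2$ & $O(b^3D\log N)$ & $O(b^2\log(2bD))$\\
\bottomrule
\end{tabular}
\end{center}

In the setting of Theorem~\ref{thm:informal}(i), we have $\Lambda=\polylog N$ and $\omega=O(\log\log N)$. We write $P_V$ for the orthogonal projection onto a subspace $V$.

\subsubsection{Numerical Rank at a Single Random Point}

\begin{theorem}\label{thm:rank}
Suppose Assumption~\ref{as:cap} holds. Fix $\btheta\in\Theta$ and a subspace $V\subseteq\RR^n$ of dimension $r$. Let $\theta=\btheta+\varepsilon\xi$ with $\xi\sim\mathcal N(0,I_d)$. With probability at least $3/4$, we have $\|J(\theta)\|\le e^\Lambda$, and $P_VJ(\theta)$ has at least $r/\omega$ singular values that are at least $e^{-\Lambda}$.
\end{theorem}

The theorem is informative even if the model cannot memorize the whole dataset. Applying it to a largest subset that is shattered as in Assumption~\ref{as:cap}(a), we get, with probability at least $3/4$,
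\begin{equation}\label{eq:caprank}
\text{size of the largest shattered subset}\ \le\ \omega\cdot\#\{j:\sigma_j(J(\theta))\ge e^{-\Lambda}\}.
\end{equation}
The left side is a property of the entire class, while the right side is computed at one point. Quantitative Sard theorems also bound the size of an image through singular values \citep{yc2004,lerario2024}, but their constants grow exponentially with the number of variables. That loss would be fatal here, since we need Theorem~\ref{thm:rank} for subspaces with $r\ll d$.

\subsubsection{Least Singular Value with Independent Copies}

\begin{theorem}\label{thm:cond}
Suppose Assumption~\ref{as:cap} holds. Let $p\ge1$ be an integer, and let
\begin{equation}\label{eq:K}
K\ge K_p:=\lceil8p\,\omega\,n^{1/p}+16\log N\rceil.
\end{equation}
Fix $\btheta^{(1)},\dots,\btheta^{(K)}\in\Theta$, and let $\theta^{(k)}=\btheta^{(k)}+\varepsilon\xi_k$ with independent $\xi_k\sim\mathcal N(0,I_d)$. With probability at least $1-N^{-2}$,
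\[
\sigma_n\big([J(\theta^{(1)}),\dots,J(\theta^{(K)})]\big)\ge e^{-8p\Lambda}.
\]
\end{theorem}

The choice $p=\lceil\log N\rceil$ gives $K_p=O(\omega\log N)$. For polynomial models with fixed $D$ and $b$, and for $\log^2N\le K\le n^{1/10}$ with $N$ large, the choice $p=\lceil3\log n/\log K\rceil$ gives the lower bound $N^{-O(\log n/\log K)}$. By Proposition~\ref{prop:lower} and \eqref{eq:L}, this exponent is optimal up to a constant factor.

\section{Application to a Training Framework with Explicit Rates}\label{sec:app}

We keep the two-phase design of \citet{kzd2022} and replace the exploitation phase.

\subsection{Replication Wrapper}

The wrapper takes a model, a training algorithm, and an integer $1\le p\le\lceil\log N\rceil$. Set
\begin{equation}\label{eq:hyper}
K=K_p,\quad \sigma=e^{-8p\Lambda},\quad B=(2K+1)e^\Lambda,\quad
\alpha=\frac{8B^3(e^\Lambda+N^2)}{\sigma^4},\quad \eta=\frac{n}{2\alpha^2B^2}.
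\end{equation}

\begin{enumerate}
\item \textbf{Exploration.} Run the given algorithm for any length of time, and obtain $\btheta\in\Theta$.
\item \textbf{Replication.} For $w=(w_{-K},\dots,w_K)\in(\RR^d)^{2K+1}$, define
\begin{equation}\label{eq:F}
F(w)=f_X(w_0)+\alpha\sum_{k=1}^K\big(f_X(w_k)-f_X(w_{-k})\big),\qquad
\Lcal(w)=\frac1n\|F(w)-y\|^2.
\end{equation}
Initialize $w^0_0=\btheta$ and $w^0_k=w^0_{-k}=\btheta+\varepsilon\xi_k$ with independent $\xi_k\sim\mathcal N(0,I_d)$.
\item \textbf{Exploitation.} Run gradient descent $w^{t+1}=w^t-\eta\nabla\Lcal(w^t)$ on all parameters.
\end{enumerate}

Admissibility of $\btheta$ is checked by one forward pass. The capacity condition is preserved when $R$ and $N$ increase, so these numbers may be chosen after exploration. One may also skip exploration and take $\btheta=0$.

Replication leaves the learned predictor unchanged, since the paired copies cancel at initialization. For a network with one hidden layer, it amounts to widening that layer. Cancelling pairs with a large output scale are a standard device \citep{chizat2019,bombari2022}. The new point is that so few pairs suffice.

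\subsection{Convergence Analysis}

\begin{theorem}\label{thm:gd}
Suppose Assumption~\ref{as:cap} holds, and fix $\btheta\in\Theta$. With probability at least $1-1/N$, the following statements hold simultaneously for all $y\in[-N,N]^n$ and $t\ge0$.
\begin{enumerate}
\item[(i)] \emph{(Gradient descent)} The iterates converge to a point of zero loss, and
\[
\Lcal(w^t)\le\exp\big(-t\,e^{-Cp\Lambda}\big)\,\Lcal(w^0).
\]
\item[(ii)] \emph{(Fixed preconditioner)} The iteration $w^{t+1}=w^t-F'(w^0)^\dagger(F(w^t)-y)$ satisfies $\Lcal(w^t)\le4^{-t}\Lcal(w^0)$.
\end{enumerate}
For regular networks, all hidden pre-activations remain bounded by $R+1$ in both cases.
\end{theorem}

Taking $p=\lceil\log N\rceil$ or $p=\lceil1/\gamma\rceil$ gives Theorem~\ref{thm:informal}. We also obtain a characterization. Consider a sequence of regular networks and datasets with fixed $\kappa$ and $H$ and with $N\le e^{\polylog n}$. Call parameters and output scales \emph{moderate} if their magnitudes are at most $e^{\polylog n}$ and the resulting hidden pre-activations are at most $\polylog n$.

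\begin{corollary}\label{cor:equiv}
For such a sequence, the following are equivalent.
\begin{enumerate}
\item[(i)] A sum of $\polylog n$ copies can fit $95\%$ of the sign vectors to Euclidean error $1/4$ with moderate parameters.
\item[(ii)] A linear combination of $\polylog n$ copies has a label-independent Gaussian initialization from which, with probability at least $1/2$, gradient descent reaches loss $\delta\in(0,1/2)$ on every $y\in[-1,1]^n$ in $e^{\polylog n}\log(1/\delta)$ steps, with moderate parameters and output scales throughout.
\end{enumerate}
\end{corollary}

\section{Conclusion}

We have shown that, for smooth networks of constant depth, the ability to represent random labels and the ability to fit all labels by gradient descent coincide up to polylogarithmic size and quasi-polynomial time. This gives one answer to the tractability question of \citet{kzd2022} in the memorization regime, for each dataset and each regular architecture.

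The result has limits. It concerns the replicated model \eqref{eq:F}, and it does not assert convergence for a single unmodified network. Representation learning is unrestricted during exploration, but exploitation is a local phase with a large output scale. Iteration counts are in exact arithmetic, and the constants are not meant to be practical. We make no claim about test error. Softmax attention is outside Definition~\ref{def:layer}, and $\Lambda$ grows exponentially with the depth. We leave open whether these last two restrictions can be removed for standard architectures.

\appendix
\section{Proofs}\label{app:proofs}

We first describe the idea of the proof of Theorem~\ref{thm:rank}. Suppose that only $k$ singular values exceed $\lambda$ at a random point. We show that the image of a ball around that point is $\lambda$-close to the image of a $k$-dimensional slice. The radius of the ball depends only logarithmically on $\lambda$, and no spectral gap is needed. If $k$ is small, the capacity condition yields a polynomial that vanishes to high order on the image of the slice and is large at some memorizing output. Composed with the model, this polynomial is tiny on the ball and large at a distant parameter. Analytic continuation, carried out one layer at a time, shows that this is impossible. The use of an auxiliary polynomial with high-order vanishing is borrowed from Diophantine approximation.

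Below, $\Ball(\theta,\rho)$ is the closed Euclidean ball in $\CC^d$.

\subsection{Complex Neighborhoods and Propagation of Smallness}\label{app:complex}

We first verify the examples after Definition~\ref{def:layer}. For $t\in S$ with $x=|\re t|$, we have $\re(t^2)\ge x^2-(1+x)^2/4\ge-1/3$. Hence $e^{-t^2/2}$ is bounded on $S$, and the radicand of a normalization has real part at least $2/3$. Also $|1+e^{-t}|\ge1-1/e$: for $x\ge1$ this follows from the triangle inequality, and for $x\le1$ we have $|\im t|<1$ and thus $\re e^{-t}>0$. So the sigmoid is holomorphic and bounded on $S$. Since $S$ is star-shaped about $0$, softplus and the Gaussian distribution function extend to $S$ as primitives, with at most linear growth. The other examples follow by affine rescalings and products, after decreasing $\kappa$.

For a regular network, $\theta\in\Theta$ and $1\le l\le H$, define
\[
\theta[l,t]=(\theta_1,\dots,\theta_{l-1},t\theta_l,0,\dots,0),\qquad
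T=\big\{t\in\CC:\ |t|<2,\ |\im t|<\tfrac\kappa2(R^{-1}+|\re t|)\big\}.
\]

\begin{lemma}\label{lem:tube}
For a regular network, there are $\rho_0=N^{-CH}$ and $M=N^C$ such that $f_X$ extends holomorphically to a neighborhood of
\[
\Ucal=\bigcup_{\theta\in\Theta,\ l\le H,\ t\in T}\Ball(\theta[l,t],\rho_0),
\]
and $\|f_X\|\le M$ on $\Ucal$. For $\theta\in\Theta$, the hidden pre-activations on $\Ball(\theta,\rho_0)$ have modulus at most $R+1$.
\end{lemma}

\begin{proof}
The complex parameters for which the coordinates of $z_1,\dots,z_{H-1}$ successively lie in $S$ form an open set, and $f_X$ is holomorphic there. At $\theta[l,t]$, the $j$-th pre-activation equals $z_j(\theta)$ for $j<l$, equals $tz_l(\theta)$ for $j=l$, and vanishes for $j>l$. Thus every hidden coordinate $\zeta$ satisfies $|\zeta|\le2R$ and $|\im\zeta|\le\frac\kappa2(1+|\re\zeta|)$. The open disc of radius $\kappa/4$ around $\zeta$ is then contained in $S$.

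By Definition~\ref{def:layer} and Cauchy's estimate, $\Phi_j$ is bounded by $N^C$ and is $N^C$-Lipschitz on the polydisc of radius $\kappa/8$ around this pre-activation vector. Moreover, $(\theta_j,h)\mapsto A_j(\theta_j)h$ is bilinear with $\|A_j(\theta_j)h\|_\infty\le N^3\|\theta_j\|_\infty\|h\|_\infty$. By induction on $j$, a parameter perturbation of norm at most $\rho_0$ changes $z_j$ and $h_j$ by at most $N^{Cj}\rho_0$ in the maximum norm, as long as this quantity is below $\kappa/8$. Choose $\rho_0$ so that this holds for all $j\le H$. The bilinear estimate then bounds $z_H$, and $\theta=\theta[H,1]$ gives the last statement.
\end{proof}

For a polynomial model, we set $\rho_0=1$ and $\Ucal=\bigcup_{\theta\in\Theta}\Ball(\theta,1)$, so that $\|f_X\|\le M:=N^{CD}$ on $\Ucal$. In both cases we set
\begin{equation}\label{eq:eps}
\varepsilon=\frac{\rho_0}{8N^2},\qquad\text{so that}\qquad
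\PP(\|\varepsilon\xi\|>\rho_0/8)\le2^{d/2}e^{-N^4/4}\le e^{-N}.
\end{equation}
The exponent $\Lambda$ will satisfy
\begin{equation}\label{eq:Lam}
e^\Lambda\ge\max\{N,\ 64M/\rho_0^2\}.
\end{equation}
Cauchy's estimates then show that, for every $\btheta\in\Theta$,
\begin{equation}\label{eq:smooth}
\|f_X\|,\ \|J\|\text{ and the Lipschitz constant of }J\text{ are at most }e^\Lambda\text{ on }\Ball(\btheta,\rho_0/2).
\end{equation}

The set $\Theta$ need not be convex. The next lemma connects two of its points by switching the layers off from last to first and then switching them on from first to last.

\begin{lemma}\label{lem:prop}
For a regular network, there is $\Gamma=(RH\log N)^{CH}$ with the following property. Let $\varphi$ be holomorphic near $\Ucal$, with $|\varphi|\le1$ on $\Ucal$. If $\theta^*,\btheta\in\Theta$, $\|\theta-\btheta\|\le\rho_0/8$ and $0<\rho\le\rho_0/8$, then
\[
\max_{\Ball(\theta,\rho)}|\varphi|\ge|\varphi(\theta^*)|^{\Gamma\log_2(2/\rho)}.
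\]
\end{lemma}

\begin{proof}
For a holomorphic function $\psi$ of one variable with $|\psi|\le1$, put $m(x,s)=-\log\max_{|t-x|\le s}|\psi(t)|$. If the domain of $\psi$ contains the disc $|t-x|<2s$, Hadamard's three-circles theorem gives
\begin{equation}\label{eq:three}
m(x,s')\le\log_2(2s/s')\,m(x,s)\qquad(0<s'\le s).
\end{equation}

Suppose that the domain is $T$. For $x\in[0,1]$, let $s(x)=\frac\kappa{16}(R^{-1}+x)$. The disc of radius $2s(x)$ around $x$ lies in $T$. Divide $[0,1]$ by the steps $x\mapsto\min\{1,x+s(x)/4\}$, starting from $0$. A full step multiplies $R^{-1}+x$ by $1+\kappa/64$, so there are $O(\log R)$ steps. For adjacent division points $x,x'$, in either order, the disc of radius $s(x)$ around $x$ contains the disc of radius $s(x')/4$ around $x'$. Hence
\[
m(x,s(x)/4)\le3m(x,s(x))\le3m(x',s(x')/4).
\]
Let $\tau=\rho_0/(8HN^2)$, which is at most $s(0)$. We iterate the last inequality and apply \eqref{eq:three} once more. For $\{x,x'\}=\{0,1\}$, this gives
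\begin{equation}\label{eq:ends}
\max_{|t-x'|\le\tau}|\psi(t)|\ge|\psi(x)|^{\Gamma_0},\qquad \Gamma_0=R^C\log_2(1/\tau)\le(RH\log N)^C.
\end{equation}

Now follow the $2H$ segments
\[
\theta^*=\theta^*[H,1]\to\theta^*[H,0]\to\dots\to\theta^*[1,0]=0\to\btheta[1,1]\to\dots\to\btheta[H,1]=\btheta.
\]
Each has the form $t\mapsto\vartheta[l,t]$ with $\vartheta\in\{\theta^*,\btheta\}$. We carry an offset $a\in\CC^d$, initially zero. On each segment, apply \eqref{eq:ends} to $\psi(t)=\varphi(\vartheta[l,t]+a)$. The maximizing point is the end of the segment plus a new offset, which differs from $a$ by at most $\tau\|\vartheta_l\|\le\rho_0/(8H)$. The offsets therefore stay below $\rho_0/4$, so every $\psi$ is holomorphic and bounded by one on $T$. We end at a point $\theta'\in\Ball(\btheta,\rho_0/4)$ with $|\varphi(\theta')|\ge|\varphi(\theta^*)|^{\Gamma_0^{2H}}$.

Finally, $\theta+t(\theta'-\theta)\in\Ball(\btheta,\rho_0)$ for $|t|<2$. Apply \eqref{eq:three} on this line with $x=0$, $s=1$ and $s'=\rho$. Since $\|\theta'-\theta\|\le1$, the claim follows.
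\end{proof}

\subsection{A Constant Rank Theorem without a Spectral Gap}

The following lemma is a crude vector-valued form of the slow-growth lemma of \citet{km2021}, which builds on \citet{kane2013}. We include a short proof.

\begin{lemma}\label{lem:slow}
Let $\Delta$ be a polynomial map from $\RR^d$ to a Euclidean space, of degree at most $m\ge1$, and let $\theta=\btheta+\varepsilon\xi$. With probability at least $7/8$,
\[
\|\Delta(w)-\Delta(\theta)\|\le\tfrac18\|\Delta(\theta)\|\qquad\text{for all }w\in\Ball\Big(\theta,\frac{\varepsilon}{1280\,d^{3/2}m^3}\Big).
\]
\end{lemma}

\begin{proof}
We may assume $\btheta=0$ and $\varepsilon=1$. If a univariate polynomial $q$ of degree at most $m$ satisfies $|q'(x)|>u|q(x)|$, then $x$ is within $m/u$ of a root. For standard Gaussian $x$, this has probability at most $m^2/u$. Conditioning on the other coordinates gives $\PP(|\partial_jq(\xi)|>u|q(\xi)|)\le m^2/u$ for scalar polynomials on $\RR^d$.

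Let $q=\ip{\zeta}{\Delta}$ for an independent standard Gaussian vector $\zeta$. For fixed $\xi$, with probability at least $1/2$ we have both $|\partial_jq(\xi)|\ge\|\partial_j\Delta(\xi)\|/4$ and $|q(\xi)|\le2\|\Delta(\xi)\|$. Hence $\PP(\|\partial_j\Delta(\xi)\|>u\|\Delta(\xi)\|)\le16m^2/u$. Using Frobenius norms for derivative tensors, we get
\[
\PP\big(\|\nabla\Delta(\xi)\|_F>u\sqrt d\,\|\Delta(\xi)\|\big)\le16dm^2/u.
\]
Apply this to $\Delta,\nabla\Delta,\dots,\nabla^{m-1}\Delta$ with $u=128dm^3$. With probability at least $7/8$, we have $\|\nabla^j\Delta(\xi)\|_F\le(u\sqrt d)^j\|\Delta(\xi)\|$ for all $j$. For complex $a$ with $\|a\|\le1/(10u\sqrt d)$, Taylor's formula gives $\|\Delta(\xi+a)-\Delta(\xi)\|\le(e^{1/10}-1)\|\Delta(\xi)\|\le\|\Delta(\xi)\|/8$.
\end{proof}

We apply Lemma~\ref{lem:slow} to the Pl\"ucker coordinates of the tangent space of a rescaled graph. The essential feature of the result is that the radius $\rho$ does not depend on $\lambda$.

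\begin{lemma}\label{lem:rank}
Let $g:\CC^d\to\CC^r$ be a polynomial map with real coefficients and degree at most $D_0\ge1$. Let $\lambda>0$, $0<\varepsilon\le1$, $\theta=\btheta+\varepsilon\xi$, and
\begin{equation}\label{eq:rho}
\rho=\frac{\varepsilon}{5120\,d^{3/2}(rD_0)^3}.
\end{equation}
With probability at least $7/8$, the following holds. Let $k$ be the number of singular values of $g'(\theta)$ that are at least $\lambda$. There is a complex affine subspace $E\ni\theta$ of dimension $k$ such that, for every $w\in\Ball(\theta,\rho)$, some $w'\in E\cap\Ball(\theta,4\rho)$ satisfies $\|g(w)-g(w')\|\le\lambda$.
\end{lemma}

\begin{proof}
The matrix $A(w)=[g'(w),-\lambda I_r]$ has rank $r$ for every $w$. Its kernel is
\[
G(w)=\{(a,g'(w)a/\lambda):a\in\CC^d\}.
\]
Let $\Delta(w)$ be the vector of all $r\times r$ minors of $A(w)$. It is a nowhere vanishing polynomial map of degree at most $rD_0$. By Lemma~\ref{lem:slow}, with probability at least $7/8$ we have $\|\Delta(w)-\Delta(\theta)\|\le\|\Delta(\theta)\|/8$ on $\Ball(\theta,4\rho)$. We work on this event and in this ball.

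By the Cauchy--Binet formula, the product of the cosines of the principal angles between $\Col(A(w)^*)$ and $\Col(A(\theta)^*)$ equals
\[
\frac{|\Delta(\theta)^*\Delta(w)|}{\|\Delta(\theta)\|\,\|\Delta(w)\|}\ge\sqrt{63/64}.
\]
Each principal angle thus has sine at most $1/8$. Passing to orthogonal complements,
\begin{equation}\label{eq:gap}
\|P_{G(w)}-P_{G(\theta)}\|\le1/8.
\end{equation}

Let $P$ and $\Pi$ be the orthogonal projections onto the spans of the top $k$ right and left singular vectors of $g'(\theta)$, respectively. Then $\pi(a,z)=((I-P)a,\Pi z)$ is an orthogonal projection of rank $d$ on $\CC^{d+r}$. For $v=(a,g'(\theta)a/\lambda)\in G(\theta)$, the definition of $k$ gives
\[
\|(I-\pi)v\|^2=\|Pa\|^2+\frac{\|(I-\Pi)g'(\theta)a\|^2}{\lambda^2}
\le\frac{\|\Pi g'(\theta)a\|^2}{\lambda^2}+\|(I-P)a\|^2=\|\pi v\|^2.
\]
Hence $\|\pi v\|\ge\|v\|/\sqrt2$ on $G(\theta)$. By \eqref{eq:gap}, every unit vector $v\in G(w)$ has $\|\pi v\|\ge\sqrt{63/128}-1/8>1/2$. Since $\dim G(w)=d$, the map $\pi$ is an isomorphism from $G(w)$ onto the range of $\pi$, and its inverse has norm at most $2$.

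Fix $w_0\in\Ball(\theta,\rho)$. Define the smooth vector field $a(w)$ by
\[
\pi\big(a(w),g'(w)a(w)/\lambda\big)=\big((I-P)(\theta-w_0),0\big).
\]
Then $\|a(w)\|\le2\rho$ and $\|g'(w)a(w)\|\le2\rho\lambda\le\lambda$. The solution of $\dot w=a(w)$ with $w(0)=w_0$ exists up to time one and stays in $\Ball(\theta,3\rho)$. Its endpoint $w'$ satisfies $(I-P)(w'-\theta)=0$ and $\|g(w')-g(w_0)\|\le\lambda$. We take $E=\theta+\Col(P)$.
\end{proof}

\subsection{Capacity in Every Subspace}

We use Gaussian concentration, Hoeffding's inequality, and two published results. The first is the theorem of \citet{lewis1978} for $\ell_1$. It states that every $r$-dimensional subspace of $\RR^n$ is the column space of an $n\times r$ matrix whose rows $a_i$ satisfy
\begin{equation}\label{eq:lewis}
\sum_{i:\,a_i\ne0}a_ia_i^\top/\|a_i\|=I_r.
\end{equation}
The second is the Hanson--Wright inequality \citep{rv2013}. For uniform $y\in\{\pm1\}^n$ and $\dim V=r$, it gives $\PP(|\|P_Vy\|^2-r|>r/4)\le2e^{-cr}$ with an absolute $c>0$.

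\begin{lemma}\label{lem:tests}
There is an absolute constant $c_0>0$ such that Assumption~\ref{as:cap} implies the following.
\begin{enumerate}
\item[(i)] For every unit vector $v\in\RR^n$, there are $\theta^\pm\in\Theta$ with $\ip v{f_X(\theta^+)-f_X(\theta^-)}\ge1/2$.
\item[(ii)] Let $\dim V=r\ge b^2/c_0^2$ and $m=\lceil e^{c_0r/b^2}\rceil$. Then $m\le2^{r-1}$, and there are $u_1,\dots,u_m\in V$ and $\vartheta_1,\dots,\vartheta_m\in\Theta$ with
\[
\|u_j\|\le1,\qquad\ip{u_j}{f_X(\vartheta_j)}=1,\qquad|\ip{u_j}{f_X(\vartheta_l)}|\le1/2\quad(j\ne l).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a fitting parameter $\theta(y)$ for each labeling $y$ that has one. In case (b), let $\mathcal Y$ be the set of these labelings. We use $\sign(0)=1$.

(i) In case (a), take $\theta^\pm=\theta(\pm\sign v)$. In case (b), the set $\mathcal Y\cap-\mathcal Y$ has density at least $0.9$. Since $\EE\ip vy^2=1$ and $\EE\ip vy^4\le3$, the Paley--Zygmund inequality gives $\PP(|\ip vy|\ge1/2)\ge3/16$. Thus some $y\in\mathcal Y\cap-\mathcal Y$ has $\ip vy\ge1/2$, and $\theta^\pm=\theta(\pm y)$ work.

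(ii) We construct independent pairs $(v_j,\vartheta_j)\in V\times\Theta$ for which each of the inequalities
\begin{equation}\label{eq:pairs}
\ip{v_j}{f_X(\vartheta_j)}\ge\max\{r/2,\|v_j\|\},\qquad|\ip{v_j}{f_X(\vartheta_l)}|\le r/4\quad(j\ne l)
\end{equation}
fails with probability at most $6e^{-c_1r/b^2}$, for an absolute $c_1>0$. For small enough $c_0$, we have $6m^2e^{-c_1r/b^2}<1$ and $m\le2^{r-1}$. All the inequalities then hold for some outcome, and we take $u_j=v_j/\ip{v_j}{f_X(\vartheta_j)}$.

In case (a), let $A$ be the matrix in \eqref{eq:lewis} for $V$. Taking traces gives $\sum_i\|a_i\|=r$. By Cauchy--Schwarz, $\|Ax\|_1\le\sqrt r\|x\|$ for all $x$, and by duality $\|A^\top z\|\le\sqrt r\|z\|_\infty$ for all $z$. Let $v_j=A\zeta_j$ with independent $\zeta_j\sim\mathcal N(0,I_r)$, and let $\vartheta_j=\theta(\sign v_j)$. Then $\ip{v_j}{f_X(\vartheta_j)}\ge\|v_j\|_1\ge\|v_j\|$. The function $\|A\zeta\|_1$ is $\sqrt r$-Lipschitz with mean $\sqrt{2/\pi}\,r$, so it is below $r/2$ with probability at most $e^{-r/32}$. Given $\zeta_l$, the variable $\ip{v_j}{f_X(\vartheta_l)}$ is centered Gaussian with variance at most $b^2r$. Its magnitude exceeds $r/4$ with probability at most $2e^{-r/(32b^2)}$.

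In case (b), draw $y^{(j)}$ independently and uniformly from $\mathcal Y$, and let $v_j=P_Vy^{(j)}$ and $\vartheta_j=\theta(y^{(j)})$. Conditioning a uniform sign vector on $\mathcal Y$ increases probabilities by a factor of at most $20/19$. Except with probability $3e^{-cr}$, we therefore have $3r/4\le\|v_j\|^2\le5r/4$. For $r\ge5$, this implies
\[
\ip{v_j}{f_X(\vartheta_j)}\ge\|v_j\|^2-\|v_j\|/4\ge r/2\ge\|v_j\|,\qquad\|P_Vf_X(\vartheta_j)\|\le2\sqrt r.
\]
Condition on a value of $y^{(l)}$ with this property. By Hoeffding's inequality, $\ip{v_j}{f_X(\vartheta_l)}=\ip{y^{(j)}}{P_Vf_X(\vartheta_l)}$ exceeds $r/4$ in magnitude with probability at most $3e^{-r/128}$. This proves \eqref{eq:pairs}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rank}}

Assume $r\ge1$. Identify $V$ isometrically with $\RR^r$, and let $g=P_Vf_X$. Put $\lambda=2e^{-\Lambda}$, where $\Lambda$ satisfies \eqref{eq:Lam} and is chosen in Step 4.

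\paragraph{Step 1: the local picture.}
For a polynomial model, let $\tilde g=g$ and $D_0=D$. For a network, let $\tilde g$ be the Taylor polynomial of $g$ at $\btheta$ of degree
\[
D_0=\lceil\log_2(8M/(\rho_0\lambda))\rceil\le3\Lambda.
\]
Cauchy's estimates give $\|g-\tilde g\|\le M2^{-D_0}\le\rho_0\lambda/8$ on $\Ball(\btheta,\rho_0/2)$. Hence, in both cases,
\begin{equation}\label{eq:taylor}
\|g-\tilde g\|\le\lambda\quad\text{and}\quad\|g'-\tilde g'\|\le\lambda/2\qquad\text{on }\Ball(\btheta,\rho_0/4).
\end{equation}
With probability at least $7/8-e^{-N}\ge3/4$, we have $\|\theta-\btheta\|\le\rho_0/8$, and the conclusion of Lemma~\ref{lem:rank} holds for $\tilde g$. Fix such a $\theta$, with the corresponding $k$, $E$ and $\rho$. Then $\Ball(\theta,4\rho)\subseteq\Ball(\btheta,\rho_0/4)$, and $\|J(\theta)\|\le e^\Lambda$ by \eqref{eq:smooth}. By \eqref{eq:taylor}, the matrix $g'(\theta)$ has at least $k$ singular values that are at least $\lambda/2=e^{-\Lambda}$.

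For a large absolute constant $C_1$, define
\[
\omega=C_1b^2\log(2bD_0).
\]
It remains to show that $k\ge r/\omega$. Suppose instead that $k<r/\omega$.

\paragraph{Step 2: an auxiliary polynomial.}
We construct a polynomial $Q$ on $\CC^r$ of degree at most $r$, and a point $\theta^*\in\Theta$, such that:
\begin{enumerate}
\item[(Q1)] $|Q(z)|\le(20M)^r$ whenever $\|z\|\le M+2$;
\item[(Q2)] $Q$ vanishes to order at least $r/(C_1b^3)$ at every point of $\tilde g(E)$;
\item[(Q3)] $|Q(g(\theta^*))|\ge1/2$.
\end{enumerate}

If $k=0$, then $\tilde g(E)$ is a single point $z_0$ with $\|z_0\|\le M+1$. Take a real unit vector $v\in V$ and $Q(z)=(4v^\top(z-z_0))^r$. Properties (Q1) and (Q2) are clear. Property (Q3) holds for one of the two parameters in Lemma~\ref{lem:tests}(i).

If $k\ge1$, then $r>\omega\ge b^2/c_0^2$, so Lemma~\ref{lem:tests}(ii) applies. We seek
\[
Q(z)=\sum_{j=1}^ma_j(u_j^\top z)^r,\qquad a\in\CC^m\setminus\{0\}.
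\]
Let $s=\lfloor r/(C_1b^3)\rfloor$. We require $(\partial^\beta Q)\circ\tilde g$ to vanish identically on $E$ for every multi-index $\beta$ with $|\beta|\le s$. Each of these functions is a polynomial of degree at most $rD_0$ in $k$ variables. The requirement is therefore a homogeneous linear system in $a$ with at most $\binom{r+s}{s}\binom{rD_0+k}{k}$ equations.

We have $\log\binom{u+j}{j}\le j\log(e(1+u/j))$, and the right side increases with $j$. For a sufficiently large absolute $C_1$, it follows that
\begin{align*}
\log\binom{r+s}{s}&\le\frac{r}{C_1b^3}\log\big(e(1+C_1b^3)\big)<\frac{c_0r}{2b^2},\\
\log\binom{rD_0+k}{k}&\le\frac r\omega\log\big(e(1+\omega D_0)\big)<\frac{c_0r}{2b^2}.
\end{align*}
There are fewer than $m$ equations, so a nonzero solution exists. It vanishes to order at least $s+1$ on $\tilde g(E)$, which is (Q2). Normalize it so that $\max_j|a_j|=|a_l|=1$. Then $|Q(z)|\le2^r\|z\|^r$, which gives (Q1). With $\theta^*=\vartheta_l$, we have $|Q(g(\theta^*))|\ge1-(m-1)2^{-r}\ge1/2$, which is (Q3).

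\paragraph{Step 3: smallness on a ball.}
Let $\varphi=(20M)^{-r}Q\circ g$, so that $|\varphi|\le1$ on $\Ucal$. For $w\in\Ball(\theta,\rho)$, Lemma~\ref{lem:rank} and \eqref{eq:taylor} give $z'\in\tilde g(E)$ with $\|z'\|\le M+1$ and $\|g(w)-z'\|\le2\lambda<1$. We apply the Schwarz lemma with multiplicity to $Q$ on the unit disc around $z'$ in the direction of $g(w)$. Together with (Q1)--(Q3), this yields
\begin{equation}\label{eq:tension}
\max_{\Ball(\theta,\rho)}|\varphi|\le(2\lambda)^{r/(C_1b^3)},\qquad|\varphi(\theta^*)|\ge(40M)^{-r}.
\end{equation}

\paragraph{Step 4: the contradiction.}
For a network, combine \eqref{eq:tension} with Lemma~\ref{lem:prop} and take logarithms. The factor $r$ cancels, and we obtain
\[
\Lambda-\log4\le C_1b^3\,\Gamma\log_2(2/\rho)\log(40M).
\]
By \eqref{eq:rho} and $D_0\le3\Lambda$, we have $\log_2(2/\rho)\le C(H\log N+\log\Lambda)$. Since $b\le R$, the right side of the display is at most $(RH\log N)^{C_2H}\log\Lambda$, with $C_2$ independent of $\Lambda$. We choose $\Lambda=(RH\log N)^{C_3H}$, with $C_3$ so large that this inequality fails and \eqref{eq:Lam} holds. With this choice, $\omega=O(b^2H\log(RH\log N))$.

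For a polynomial model, $\psi(t)=\varphi(\theta+t(\theta^*-\theta))$ has degree at most $rD$. The maximum principle for $t^{rD}\psi(1/t)$ gives $|\psi(1)|\le\tau^{-rD}\max_{|t|\le\tau}|\psi(t)|$ for $0<\tau\le1$. Take $\tau=\rho/N^2$, and note that $\|\theta^*-\theta\|\le N^2$. Then \eqref{eq:tension} implies
\[
\Lambda-\log4\le C_1b^3\big(\log(40M)+D\log(N^2/\rho)\big)\le C_2b^3D\log N.
\]
We choose $\Lambda=C_3b^3D\log N$, with $C_3$ so large that this inequality fails and \eqref{eq:Lam} holds. In both cases we conclude that $k\ge r/\omega$. \qed

\subsection{Proof of Theorem~\ref{thm:cond}}

Let $\nu=e^{-5\Lambda}\le1/n$ and $\mu_j=\nu^{3j}$. We reveal the copies one at a time, and let $\Sigma$ be the sum of $J(\theta^{(k)})J(\theta^{(k)})^\top$ over the copies revealed so far. The process has rounds $j=1,\dots,p$.

In round $j$, let $V$ be the span of the eigenvectors of the current $\Sigma$ with eigenvalues at most $\mu_j$. Call the next copy \emph{successful} if it satisfies the conclusion of Theorem~\ref{thm:rank} for $V$. The round ends after $m=\lfloor3\omega n^{1/p}\rfloor+1$ successes. Copies revealed after the last round count as successes. Given the past, each copy succeeds with probability at least $3/4$. By comparison with a binomial variable, there are at least $K/2\ge pm$ successes, except with probability $e^{-K/8}\le N^{-2}$. We may thus assume that all rounds are completed.

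Let $r_j$ be the number of eigenvalues of $\Sigma$ that are at most $\mu_j$ at the end of round $j$, with $r_0=n$. We show by induction that $r_j<n^{1-j/p}$ for $1\le j\le p$. For round $j$, put $\mu=\mu_j$ and $\mu'=\mu/\nu^2=\nu\mu_{j-1}$, and consider
\[
\Psi(\Sigma)=\log\det(\Sigma+\mu'I)-\log\det(\Sigma+\mu I)\ge0.
\]
Each eigenvalue contributes at most $2\log(1/\nu)$, and each eigenvalue above $\mu_{j-1}$ contributes at most $\nu$. At the start of the round, therefore,
\begin{equation}\label{eq:pot}
\Psi\le2r_{j-1}\log(1/\nu)+1\le3n^{1-(j-1)/p}\log(1/\nu).
\end{equation}
Adding a copy with Jacobian $J$ decreases $\Psi$ by
\[
\log\det(I+Z)-\log\det(I+Z'),\qquad Z=J^\top(\Sigma+\mu I)^{-1}J,\quad Z'=J^\top(\Sigma+\mu'I)^{-1}J.
\]
Since $Z\succeq Z'$, the ordered eigenvalues of $Z$ dominate those of $Z'$, and the decrease is nonnegative.

Suppose that the copy is successful. We have $Z\succeq J^\top P_VJ/(2\mu)$, and $\dim V\ge r_j$ because $\Sigma$ only increases. So at least $r_j/\omega$ eigenvalues of $Z$ are at least $e^{-2\Lambda}/(2\mu)$. All eigenvalues of $I+Z'$ are at most $2e^{2\Lambda}/\mu'$. The ratio of these two numbers is $e^{-4\Lambda}/(4\nu^2)\ge1/\nu$. Hence each success decreases $\Psi$ by at least $(r_j/\omega)\log(1/\nu)$.

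Comparing with \eqref{eq:pot} gives $mr_j/\omega\le3n^{1-(j-1)/p}$, and so $r_j<n^{1-j/p}$. In particular $r_p=0$. Every eigenvalue of the final $\Sigma$ thus exceeds $\mu_p=e^{-15p\Lambda}$. \qed

\subsection{Proofs of Theorem~\ref{thm:gd} and Corollary~\ref{cor:equiv}}

Given Theorem~\ref{thm:cond}, we can use the standard local convergence argument \citep{chizat2019,os2019}.

\begin{proof}[Proof of Theorem~\ref{thm:gd}]
We have $K\le N^C$. By Theorem~\ref{thm:cond} and \eqref{eq:eps}, with probability at least $1-N^{-2}-Ke^{-N}\ge1-1/N$, all copies start within $\rho_0/8$ of $\btheta$, and $J_0=F'(w^0)$ satisfies $\sigma_n(J_0)\ge\alpha\sigma$. This event does not involve $y$.

Let $W$ be the real ball of radius $\varrho=\sigma^2/(4B^2)\le\rho_0/4$ around $w^0$. By \eqref{eq:smooth}, both $\|F'\|$ and the Lipschitz constant of $F'$ are at most $\alpha B$ on $W$. Write $v^t=F(w^t)-y$. The paired copies cancel at $w^0$, so $\|v^0\|\le e^\Lambda+N^2$. Let $\bar J_t$ be the average of $F'$ over the segment from $w^t$ to $w^{t+1}$.

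(i) The update is $w^{t+1}-w^t=-(\alpha B)^{-2}F'(w^t)^\top v^t$. If $w^t,w^{t+1}\in W$, then
\[
v^{t+1}=\Big(I-\frac{\bar J_tF'(w^t)^\top}{\alpha^2B^2}\Big)v^t,\qquad
\|\bar J_tF'(w^t)^\top-J_0J_0^\top\|\le2\alpha^2B^2\varrho=\frac{\alpha^2\sigma^2}{2}.
\]
Hence $\|v^{t+1}\|\le(1-\sigma^2/(2B^2))\|v^t\|$. If $w^0,\dots,w^t\in W$, this contraction holds for the first $t$ steps, and so
\[
\sum_{s=0}^t\|w^{s+1}-w^s\|\le\sum_{s=0}^t\frac{\|v^s\|}{\alpha B}\le\frac{2B\|v^0\|}{\alpha\sigma^2}\le\varrho
\]
by \eqref{eq:hyper}. Thus $w^{t+1}\in W$. By induction, the trajectory stays in $W$, has finite length, and satisfies $\Lcal(w^t)\le e^{-t\sigma^2/B^2}\Lcal(w^0)$. Finally, $\sigma^2/B^2\ge e^{-Cp\Lambda}$.

(ii) Since $J_0J_0^\dagger=I$, we have $v^{t+1}=(J_0-\bar J_t)J_0^\dagger v^t$. If $w^t,w^{t+1}\in W$, then $\|v^{t+1}\|\le(B\varrho/\sigma)\|v^t\|\le\|v^t\|/2$. The step lengths sum to at most $2\|v^0\|/(\alpha\sigma)\le\varrho$, so the same induction applies.

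The bound on the pre-activations follows from Lemma~\ref{lem:tube}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:equiv}]
A sum of $\polylog n$ copies is again a regular network of depth $H$ and quasi-polynomial size. Under (i), it satisfies Assumption~\ref{as:cap}(b) with $\log N$ and $R$ polylogarithmic in $n$. Applying Theorem~\ref{thm:gd} to it with $\btheta=0$ and $p=\lceil\log N\rceil$ gives (ii). Conversely, use (ii) with $\delta=1/(16n)$. The output of a regular network is linear in $\theta_H$, so the output scales can be absorbed into the last layers. This gives (i).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}

The construction is multiplication by a linear polynomial in a truncated polynomial ring. The binomial threshold parallels the theorem of \citet{es1976} on generic linear forms, which we do not use.

Let $q=4K$. Index $6K^2\binom{q+L}{L}$ of the coordinates of $\RR^n$ by pairs $(i,\beta)$, where $1\le i\le6K^2$ and $\beta\in\mathbb N_0^q$ with $|\beta|\le L$. For $j\le q$, let $S_j$ map $e_{(i,\beta)}$ to $e_{(i,\beta+e_j)}$ when $|\beta|<L$, and map all other basis vectors to zero. For $\theta=(a,u,\gamma)\in\RR^q\times\RR^n\times\RR$, define
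\[
f_X(\theta)=\gamma\,G(a)u,\qquad G(a)=I-N\sum_{j=1}^qa_jS_j.
\]
This is a polynomial model of degree $3$. It is also a regular network of depth $2$ on the $n$ standard basis inputs. Its hidden pre-activations at an input $x$ are $\ip xu$, $\ip x{S_ju}$ and $a_j$, its hidden units are $\ip xu$ and $a_j\ip x{S_ju}$, and its last-layer parameter is $\gamma$.

The admissible parameter $(0,y,1)$ fits the sign vector $y$ exactly. Since $G(a)$ is unipotent, $J(\theta)$ has rank $n$ whenever $\gamma\ne0$.

Take $\btheta=(e_1,0,1)$, and write the $k$-th perturbed copy as $(a^{(k)},u^{(k)},\gamma_k)$. Let $P$ be the projection in $\RR^q$ onto the orthogonal complement of the $K$ noise vectors $a^{(k)}-e_1$. By rotation invariance, $\EE\|(I-P)e_1\|^2=K/q=1/4$. Also $\EE\sum_k(\gamma_k-1)^2\le K/16$. By Markov's inequality, with probability at least $1-1/3-1/16>1/2$, we have $\|Pe_1\|\ge1/2$ and $\sum_k\gamma_k^2\le4K$. On this event, the vector
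\[
z=\frac{Pe_1}{N\|Pe_1\|^2}\qquad\text{satisfies}\qquad\|z\|\le\frac2N\quad\text{and}\quad N\ip{a^{(k)}}z=1\ \text{ for all }k.
\]

The vectors $v_i=\sum_\beta z^\beta e_{(i,\beta)}$ are orthogonal and have norm at least one. The entry of $v_i^\top G(a^{(k)})$ at $(i,\beta)$ equals $z^\beta(1-N\ip{a^{(k)}}z)=0$ if $|\beta|<L$, and equals $z^\beta$ if $|\beta|=L$. All other entries vanish. Since $\sum_{|\beta|=L}z^{2\beta}\le\|z\|^{2L}$, every unit vector $v$ in the span of the $v_i$ satisfies $\|v^\top G(a^{(k)})\|\le(2/N)^L$ for all $k$.

This span has dimension $6K^2>K(q+1)$. We can therefore choose $v$ orthogonal to all Jacobian columns that correspond to the parameters $a^{(k)}$ and $\gamma_k$. The remaining columns form the blocks $\gamma_kG(a^{(k)})$. Hence the product of $v^\top$ with the concatenated Jacobian has norm at most $2\sqrt K(2/N)^L$. \qed

\subsection{Proof of Proposition~\ref{prop:relu}}

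Given a 3-CNF formula on $q$ variables, we build a network with one sample. The first layer has parameters $a\in\RR^q$ and one unit for each literal $\ell$. This unit is $h_\ell=\relu(a_j)$ if $\ell$ is the $j$-th variable, and $h_\ell=\relu(-a_j)$ if $\ell$ is its negation. The other layers have scalar parameters $\gamma_2,\gamma_3,\gamma_4$. With $c$ ranging over the clauses, let
\[
v_0=\relu(\gamma_2),\qquad v_c=\relu\Big(\gamma_2\Big(1-\sum_{\ell\in c}h_\ell\Big)\Big),\qquad
f=\gamma_4\relu(\gamma_3)\relu\Big(\gamma_3\Big(v_0-\sum_cv_c\Big)\Big).
\]
If $a\in\{\pm1\}^q$ is a satisfying assignment and $\gamma_2=\gamma_3=1$, then $f=\gamma_4$, and all hidden pre-activations lie in $[-2,1]$. So the shattering condition holds for satisfiable formulas.

Conversely, $f\ne0$ forces $\gamma_3>0$ and $v_0>\sum_cv_c$. Then $\gamma_2>0$ and $v_c<\gamma_2$ for every $c$. Each clause therefore contains a literal with $h_\ell>0$, so $\sign(a)$ satisfies the formula. A linear combination of copies that classifies the sample correctly contains a copy with nonzero output. We can thus decide satisfiability by running the algorithm for its time bound and testing $\sign(a)$ for each copy that it returns. \qed

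\end{document}
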